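\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\newtheorem{theo}{Theorem}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ve}{\varepsilon}

\title{\bf Graph Separators and the Blessing of Dimensionality in Principal Component Analysis of Gaussian Multivariate Functional Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how well the dynamic principal components shared by $p$ functional time series can be estimated when the correlation between the series is arbitrarily strong. We study fully observed Gaussian curves under dynamic weak separability. Every linear combination of the series is assumed to have geometrically decaying memory and separated leading eigenvalues. If $N$ vertices of a known partial correlation graph can be cut off in succession, each by at most $s$ others, we attain the squared error $\log(JN)/(JN)$ of $N$ independent series once the record length $J$ exceeds $s$ by logarithmic factors. We prove a converse using the rigidity theory of graphs. Together, these bounds characterize the blessing of dimensionality for short records on every sequence of graphs: the error $p^{-\alpha+o(1)}$ is attainable with some $J=p^{o(1)}$ if and only if $p^{\alpha-o(1)}$ vertices can be cut off with some $s=p^{o(1)}$. For bounded average degree and $J\gtrsim\log^3(Jp)$, the minimax rate is exactly $\log(Jp)/(Jp)$. If the graph is unknown and its edges may be weak, short records give no polynomial gain in $p$, even at maximum degree eight.
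\end{abstract}

\section{Introduction}

Dynamic functional principal component analysis represents a stationary sequence of curves by a few functional filters, which are derived from the eigenfunctions of its spectral density \citep{hormann}. A monitoring network produces $p$ such sequences at once, often over a short period of $J$ time units. If the stations share their filters, one hopes that many stations can make up for a short record. The difficulty is that the stations are correlated, sometimes so strongly that their curves nearly coincide.

\citet{tan} gave a framework for such multivariate functional time series (MFTS). Their condition of dynamic weak separability yields common filters. It also yields a partial correlation graph, extending those of \citet{dahlhaus} and \citet{zapata}. They raised the question of what a graph contributes to functional principal component analysis (FPCA), and used the graph to predict scores. The filters were estimated without it, by summing the marginal spectral densities. Their Theorem~6 gives a blessing of dimensionality provided that a term reflecting the correlation between series tends to zero.

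Later work also relies on marginal pooling. \citet{guo} built shared filters for reconstruction and forecasting in this way. For serially independent arrays with a separable covariance, \citet{belhakem} obtained minimax rates in terms of the effective count $(\tr A)^2/\tr(A^2)$, where $A$ is the covariance between series. This count is close to one for nearly identical series, and summing such series gains nothing. A natural remedy is to decorrelate the series first \citep{allen}. In the matrix normal model, maximum likelihood does this with no dependence on the condition number, but it needs enough data to estimate the whole covariance between series \citep{franks}. These results leave open how many series' worth of information remains when $p$ is much larger than $J$ and the correlation is unrestricted.

In this article, we answer this question in terms of the graph. We assume fully observed Gaussian curves, and impose a memory condition and an eigengap condition on each linear combination of the series. These two conditions are unchanged by any invertible mixing of the series, so they do not limit the correlation between them.

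We make three contributions. First, we construct an estimator that uses a known graph to estimate the filters. It attains the rate of $N$ independent series whenever $N$ vertices can be cut off in succession by separators of size at most $J$, up to logarithmic factors. Second, we prove a lower bound for every graph. A highly connected subgraph can support a dependence under which all its series are worth only $O(J)$ independent ones. A decomposition theorem then shows that, for records of length $p^{o(1)}$, small separators are the only source of a polynomial gain. For longer records, the bounds give the exact rate at bounded average degree and a threshold phenomenon on spatial lattices. Finally, we show that sparsity cannot replace knowledge of the graph. From short records, a known graph of bounded degree permits the error $p^{-1+o(1)}$, whereas an unknown one forces $p^{-o(1)}$. A lower bound on edge strength restores the first rate.

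Section~\ref{frame} introduces the model and two graph parameters. Section~\ref{est} presents the estimator and the risk bounds, with the main characterization in Theorem~\ref{main}. Section~\ref{ill} treats specific graphs, and Section~\ref{disc} discusses limitations. Proofs are collected in the Appendix.

\section{A Framework for Strongly Correlated MFTS}\label{frame}

Let $H=L^2([0,1],\R)$, complexified when necessary. For $x,y\in H$, let $x\otimes y$ be the operator with kernel $x(\cdot)y(\cdot)$. The trace and Hilbert--Schmidt norms are $\|\cdot\|_1$ and $\|\cdot\|_2$. Let $G$ be a graph on $V=\{1,\dots,p\}$ with $p\ge2$, and let $e_1,\dots,e_p$ be the coordinate vectors.

We observe $\ve_1,\dots,\ve_J$, $J\ge3$, from a zero-mean stationary Gaussian sequence $\ve_j=(\ve_{vj})_{v\in V}$ in $H^p$. Its history up to time $j$ is $\mathcal F_j$. For $a,b\in\R^p$, define
\[
\ve_j^a=\sum_{v}a_v\ve_{vj},\qquad C_g[a,b]=\E(\ve_g^a\otimes\ve_0^b),\qquad F_\theta[a,b]=\sum_{g\in\mathbb Z}C_g[a,b]e^{\ii g\theta}.
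\]
Thus $F_\theta$ is $2\pi$ times the spectral density.

\subsection{Dynamic Weak Separability and the Minimax Risk}

Fix an integer $K\ge1$ and numbers $M\ge1$, $\rho\in(0,1)$ and $0<\delta\le(K+2)^{-2}$. Unless stated otherwise, the positive constants $c,C$ depend only on these four quantities and may change from line to line. Let $\mathcal P(G)$ be the class of laws satisfying the following conditions.

\begin{itemize}
\item[(A1)] For each $\theta\in[-\pi,\pi]$,
\[
F_\theta[a,b]=\sum_{k=1}^\infty\{a^T\eta_k(\theta)b\}\,P_k(\theta).
\]
Here the $P_k(\theta)$ are mutually orthogonal rank-one projections and the $\eta_k(\theta)$ are Hermitian positive definite. Moreover, $[\eta_k(\theta)^{-1}]_{uv}=0$ when $u\ne v$ are not adjacent in $G$.
\item[(A2)] $\E\|\E(\ve_g^a\mid\mathcal F_0)\|^2\le M^2\rho^{2g}\,\E\|\ve_0^a\|^2$ for all $g\ge0$ and $a\in\R^p$.
\item[(A3)] $a^T\{\eta_k(\theta)-\eta_{k'}(\theta)\}a\ge\delta\,\E\|\ve_0^a\|^2$ for all $k\le K$, $k'>k$, $\theta$ and $a\in\R^p$.
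\end{itemize}

Condition (A1) is dynamic weak separability with a partial correlation graph contained in $G$ \citep[Theorem~1]{tan}. The curves are infinite-dimensional, and the matrices $\eta_k(\theta)$ need not be proportional. If they are all multiples of one matrix, then (A2) and (A3) reduce to conditions on a single series, however ill-conditioned that matrix is.

Condition (A3) is stronger than the averaged eigengap of \citet{tan}, and some strengthening is necessary. With an averaged gap alone, the minimax risk on every connected graph is at least $c\log J/J$, whatever the value of $p$; see Part~\ref{plow} of the Appendix.

We measure the error of estimators $\hat P_k$ by
\[
\mathcal L=\sum_{k\le K}\frac1{2\pi}\int_{-\pi}^{\pi}\|\hat P_k(\theta)-P_k(\theta)\|_2^2\,\mathrm d\theta,
\qquad R(G,J)=\inf_{\hat P}\sup_{\mathcal P(G)}\E\mathcal L .
\]
This is a loss for the functional filters $\phi_{kl}$, the Fourier coefficients of the unit eigenfunctions. Indeed, if estimated and true eigenfunctions are aligned in phase as in \citet{tan}, Parseval's identity gives $\mathcal L/2\le\sum_{k\le K}\sum_l\|\hat\phi_{kl}-\phi_{kl}\|^2\le\mathcal L$.

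\subsection{Separating Sequences and Stress Nullity}

The first graph parameter counts uncorrelated residuals that can be formed by small regressions.

\begin{defi}
Consider pairs $(v_i,S_i)$, $i=1,\dots,N$, with $v_i\in V$ and $S_i\subset V\setminus\{v_i\}$. They form a separating sequence of width $s$ if $|S_i|\le s$ and the component of $v_i$ in $G-S_i$ is disjoint from $\{v_{i'}\}\cup S_{i'}$ for all $i'<i$. The greatest length of such a sequence is $N_s(G)$.
\end{defi}

For example, pairwise nonadjacent vertices of degree at most $s$, each paired with its neighborhood, form a separating sequence. Vertices of large degree can also occur, since $S_i$ need not contain the neighbors of $v_i$.

The second parameter measures how far a graphical model can degenerate while still producing data in general position.

\begin{defi}
The stress nullity $q_d(G)$ is the least $q$ with the following property. For every $X$ in some nonempty open subset of $\R^{p\times d}$, there is a positive semidefinite $\Omega\in\R^{p\times p}$ with $\Omega X=0$, $\dim\ker\Omega\le q$, and $\Omega_{uv}=0$ for all distinct nonadjacent $u,v$.
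\end{defi}

We have $1\le q_d(G)\le p$, and adding edges cannot increase $q_d(G)$. Matrices of this kind are the equilibrium stresses of rigidity theory. That theory has been used to study the existence of maximum likelihood estimates in graphical models by \citet{gross} and, through positive semidefinite stresses, by \citet{bernstein}. We use it to bound the risk of all estimators. The next theorem connects the two parameters.

\begin{theo}\label{graph}
Let $d\ge2$ and $s=168\,d^3(d+1)^3\lceil\log_2p\rceil^2$. For every graph $G$,
\[
q_d(G)\le(d+1)\,s\,N_s(G).
\]
\end{theo}

The proof is in Part~\ref{pgraph}. It combines a partition of $G$ into highly connected pieces with theorems of \citet{villanyi} and \citet{cgt}.

\section{Graphical Estimation of Functional Filters}\label{est}

\subsection{Pooling Along a Separating Sequence}\label{alg}

Every linear combination $\ve^a$ has the same filters. We therefore regress series $v_i$ on the series in $S_i$ and pool the residuals, in the spirit of the coding method of \citet{besag}. The regression coefficients must be learned from estimated scores. This leaves an error that is shared by all $N$ residuals and does not average out. We remove it by iterating on fresh blocks of time.

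Fix a separating sequence of length $N$. Let $\ell=\lceil C_1\log(JN)\rceil$ for a large constant $C_1$, and let $n=\lfloor J/(8\ell)\rfloor$. Choose successive time intervals $B_0,\dots,B_\ell$ of length $n$, followed by $B_{\ell+1}$ of length $\lfloor J/2\rfloor$. Leave at least $3\ell$ times between intervals and at both ends of the record. Define
\begin{equation}\label{lag}
\hat F^t_\theta[a,b]=\frac1{|B_t|}\sum_{j\in B_t}\sum_{|g|\le\ell}e^{\ii g\theta}\,\ve^a_{j+g}\otimes\ve^b_j .
\end{equation}
Bilinear expressions are extended to matrices by linearity, so that $\hat F^t_\theta[ab^T]=\hat F^t_\theta[a,b]$. For a unit function $\phi\in H$, define the matrix $\hat\Sigma^t(\phi)$ by $b^T\hat\Sigma^t(\phi)a=\langle\phi,\hat F_0^t[a,b]\phi\rangle$. Eigenfunctions below are those of the self-adjoint part of the operator named, in decreasing order of eigenvalue.

\begin{enumerate}
\item Let $\hat\psi_0$ be the first eigenfunction of $\hat F^0_0[e_{v_1},e_{v_1}]$, and let $\tilde\Sigma$ be the symmetric part of $\hat\Sigma^0(\hat\psi_0)$. Let $Q_i$ be the inverse of the $S_i\times S_i$ block of $\tilde\Sigma$, padded with zeros. Let $b_i$ be the positive multiple of $e_{v_i}-Q_i\tilde\Sigma e_{v_i}$ with $b_i^T\tilde\Sigma b_i=1$. Set $a_i^0=b_i$.
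\item Write $W_t=N^{-1}\sum_ia_i^tb_i^T$. For $t=1,\dots,\ell$, set
\[
a_i^t=a_i^{t-1}-Q_i\hat\Sigma^t(\hat\psi_{t-1})\,a_i^{t-1},
\]
and let $\hat\psi_t$ be the first eigenfunction of $\hat F_0^t[W_{t-1}]$.
\item Let $\hat P_k(\theta)$ be the projection on the $k$th eigenfunction of $\hat F_\theta^{\ell+1}[W_\ell]$.
\end{enumerate}
If a step is undefined, return arbitrary rank-one projections. Only the blocks indexed by the sets $S_i$ are ever inverted.

\subsection{Statistical Properties}

\begin{theo}\label{upper}
Suppose that $G$ has a separating sequence of length $N$ and width $s$, and that $J\ge C\{s+\log(JN)\}\log^2(JN)$. Then the estimator of Section~\ref{alg} satisfies
\[
\sup_{\mathcal P(G)}\E\mathcal L\le C\,\frac{\log(JN)}{JN}.
\]
\end{theo}

The proof is in Part~\ref{pup}. The bound contains no condition number and no measure of correlation. It also has no additive term depending on $J$ alone, although each regression is fitted from at most $J$ time units.

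\begin{theo}\label{lower}
For every $G$ and $J\ge3$, with $q=q_{(K+1)J}(G)$,
\[
R(G,J)\ge c\,\frac{\log(Jq)}{Jq}.
\]
\end{theo}

The proof is in Part~\ref{plow}. We draw a nearly singular graphical model at random. The observations then lie close to a random $q$-dimensional subspace of $\R^p$. Their small deviations from it would be as informative as $p-q$ further series if the model were known. However, they cannot be distinguished from a small movement of the subspace.

Combining the three theorems gives our main result. From now on, $L=\log(Jp)$.

\begin{theo}\label{main}
For every graph $G$,
\begin{equation}\label{sandwich}
\frac{c}{J^8L^2\,N_{CJ^6L^2}(G)}\ \le\ R(G,J)\ \le\ \frac{CL}{J\,N_{cJ/L^2}(G)},
\end{equation}
where the upper bound requires $J\ge CL^3$. Consequently, for any graphs $G_p$ on $p$ vertices and any numbers $1\le m_p\le p$, the following statements are equivalent:
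\begin{itemize}
\item[(a)] There are record lengths $J_p\le p^{o(1)}$ with $m_pR(G_p,J_p)\le p^{o(1)}$.
\item[(b)] There are widths $s_p\le p^{o(1)}$ with $m_p/N_{s_p}(G_p)\le p^{o(1)}$.
\end{itemize}
The equivalence also holds with every $p^{o(1)}$ replaced by $(\log p)^{O(1)}$.
\end{theo}

Thus, up to such factors, a network observed for a short time is worth as many independent series as the length of its longest narrow separating sequence. The deduction is given in Part~\ref{pmain}.

\subsection{Unknown Graphs}

The estimator needs only a graph that contains the true one. In the simulations of \citet{tan}, estimating the graph worked almost as well as knowing it for score prediction. For filter estimation, the answer depends on edge strength. The matrix $\eta_1(0)$ is real (Part~\ref{pup}), so its partial correlations have their usual meaning.

\begin{theo}\label{unknown}
Let $\mathcal P_D$ be the union of $\mathcal P(G)$ over all graphs on $V$ of maximum degree at most $D$.
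\begin{itemize}
\item[(a)] If $p\to\infty$ and $J=p^{o(1)}$, then $\inf_{\hat P}\sup_{\mathcal P_8}\E\mathcal L\ge p^{-o(1)}$.
\item[(b)] Fix $D$ and $\omega\in(0,1)$. Restrict $\mathcal P_D$ to laws for which all nonzero partial correlations of $\eta_1(0)$ have modulus at least $\omega$. If $J\ge CL^3$, an estimator that is not given the graph has risk at most $CL/(Jp)$ on this class. Here $C$ also depends on $D$ and $\omega$.
\end{itemize}
\end{theo}

The proof is in Part~\ref{punk}. In (a), many undetectable edges together imitate a change in the filters.

\section{Illustration on Specific Graphs}\label{ill}

For common graphs, Theorems~\ref{upper} and~\ref{lower} are much closer than \eqref{sandwich} suggests. Recall that a graph is decomposable if its vertices can be ordered so that the earlier neighbors of each vertex form a clique \citep{lauritzen}. Given such an order, let $n_s$ be the number of vertices with at most $s$ earlier neighbors.

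\begin{theo}\label{examples}
Suppose that $J\ge CL^3$.
\begin{itemize}
\item[(a)] If $G$ has average degree at most $D$, then $R(G,J)\asymp L/(Jp)$. In this part all constants may depend on $D$.
\item[(b)] If $G$ is decomposable, $n_-=n_{cJ/L^2}$ and $n_+=n_{(K+1)J}$, then
\[
c\,\frac{\log(Jn_+)}{Jn_+}\le R(G,J)\le C\,\frac{\log(Jn_-)}{Jn_-}.
\]
\item[(c)] Let $G$ join the points of $\{1,\dots,m\}^2$ at sup-distance at most $b$, where $p=m^2$ and $b\in\{1,\dots,m\}$. If $b^2\le cJ/L^2$, then $R(G,J)\asymp L/(Jp)$. If $b^2\ge CJ$, then $R(G,J)\ge c\log J/J^2$.
\end{itemize}
\end{theo}

Part (a) covers all planar graphs, including those with hubs. For connected $G$, the class contains laws arbitrarily close to $p$ identical copies of one series, yet the rate is that of $p$ independent series.

The complete graph in (b) corresponds to making no graphical assumption. There the network is worth $\min(p,J)$ series, up to logarithmic factors. Part (b) also shows that degrees do not determine the risk. Let $\alpha\in(0,1)$ and $CL^3\le J\le p^{o(1)}$. Disjoint cliques of size about $p^\alpha$ give the risk $p^{-(1-\alpha)+o(1)}$. The band graph joining $u$ and $v$ when $|u-v|\le p^\alpha$ has degrees of the same order, but gives $p^{-o(1)}$.

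Part (c) describes stations that interact within a fixed range. While the number of neighbors is somewhat below $J$, the full gain from $p$ stations is available. Once it exceeds a multiple of $J$, the whole network is worth only $O(J)$ stations in the worst case.

\section{Discussion}\label{disc}

Under (A1)--(A3), strong correlation does not by itself prevent the series of a Gaussian MFTS from sharing information about their filters. For short records, the amount they can share is determined by the small separators of a known graph. This gives the graph a provable role in the first step of graphical FPCA.

Two limitations remain. First, for general graphs and $J$ polynomial in $p$, our bounds need not match. We have not optimized the powers of $J$ in \eqref{sandwich}, and the connectivity $d(d+1)$ that we use to obtain rigidity is known to be sharp \citep{villanyi}. Second, as in the asymptotic theory of \citet{tan}, the curves are observed without error. Measurement noise can hide very small residuals, so rates for contaminated data should also depend on the size of the residuals relative to the noise.

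\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{graph}}\label{pgraph}

We use two published results. Every $d(d+1)$-connected graph is generically globally rigid in $\R^d$ \citep[Theorem~1.2]{villanyi}. If a graph on $m\ge d+2$ vertices is generically globally rigid in $\R^d$, then every configuration in some nonempty open subset of $\R^{m\times d}$ has a positive semidefinite equilibrium stress matrix of rank $m-d-1$ \citep[Theorem~2.10]{cgt}. Such a matrix vanishes on nonedges and annihilates the configuration. Hence $q_d\le d+1$ for every $\kappa$-connected graph, where $\kappa=d(d+1)$.

A complete graph has $q_d\le d$, as we may take $\Omega$ to be the projection orthogonal to the columns of $X$. If $V$ is partitioned into $m$ sets that induce complete or $\kappa$-connected graphs, block diagonal matrices therefore give $q_d(G)\le(d+1)m$. It remains to find such a partition with $m\le sN_s(G)$. We split along small cuts, as is usual in the search for highly connected subgraphs \citep{mader,carmesin}.

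Start with the single part $V$. Suppose a part $P$ induces a graph that is neither complete nor $\kappa$-connected. Then $P$ is a disjoint union $P'\cup S\cup P''$ with $|S|<\kappa$, $1\le|P'|\le|P''|$, and no edge between $P'$ and $P''$. Replace $P$ by $P'$ and $S\cup P''$. Mark the vertices of $S$, and direct the edges between $P'$ and $S$ toward $S$.

Let the process end with $m$ parts. Fewer than $\kappa m$ vertices are marked. Every edge between different parts is directed and has a marked head. A final part lies on the smaller side of at most $\log_2p$ splits. Thus the edges directed out of it have at most $\beta=\kappa\lceil\log_2p\rceil$ distinct heads. Call a part large if it has more than $8\kappa\beta$ vertices.

Suppose first that at least $m/(4\beta)$ parts are large. At least half of these contain at most $8\kappa\beta$ marked vertices. In each such part $P$, choose an unmarked vertex $v$. Let $S$ consist of the marked vertices of $P$ and the heads of the edges directed out of $P$. The component of $v$ in $G-S$ contains only unmarked vertices of $P$, whereas all the sets $S$ contain only marked vertices. These pairs therefore form a separating sequence of width $9\kappa\beta$ and length at least $m/(8\beta)$.

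Otherwise, discard the large parts and all parts that receive an edge from a large part. At most $(1+\beta)m/(4\beta)\le m/2$ parts are discarded. At most $m\beta$ ordered pairs of parts are joined by a directed edge. Hence at least $m/4$ remaining parts receive edges from at most $4\beta$ parts, none of them large. A vertex in such a part has degree at most $8\kappa\beta(1+4\beta)+\beta\le41\kappa\beta^2$. Greedy selection among these vertices gives at least $m/(168\kappa\beta^2)$ pairwise nonadjacent ones.

Since $s=168\kappa\beta^2$, both cases give $N_s(G)\ge m/s$. \qed

\subsection{Proof of Theorem~\ref{upper}}\label{pup}

We first fix $C_1$ large, then a small constant $\epsilon>0$, and finally the constant in the condition on $J$. Constants $C$ that multiply $\epsilon$ do not depend on $\epsilon$. We use the Davis--Kahan inequality in the following form. If a simple positive eigenvalue of a compact self-adjoint operator is at distance at least $c$ from the rest of the spectrum, a self-adjoint perturbation $E$ changes the corresponding eigenprojection by at most $C\|E\|_2$.

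\paragraph{Step 1: Norms and two inequalities.}
Conditioning on $\mathcal F_0$ and using (A2) gives
\[
\|C_g[a,b]\|_1\le M\rho^{|g|}(\E\|\ve_0^a\|^2\,\E\|\ve_0^b\|^2)^{1/2}.
\]
The operators $F_0[a,b]$ are real, and the top eigenvalue of $F_0[a,a]$ is simple for $a\ne0$. Thus $P_1(0)=\psi\otimes\psi$ for a real $\psi$, and $\Sigma=\eta_1(0)$ is real and symmetric.

In this proof, $\R^p$ carries the inner product $a^T\Sigma b$, with norm $|a|$. For matrices we put $\|W\|=\|\Sigma^{1/2}W\Sigma^{1/2}\|_2$, so that $\|ab^T\|=|a||b|$. By the last display and (A3), $|a|^2\asymp\E\|\ve_0^a\|^2$. Hence
\begin{equation}\label{cov}
\|C_g[a,b]\|_1\le C\rho^{|g|}|a||b|,\qquad \sum_k|a^T\eta_k(\theta)b|\le C|a||b|.
\end{equation}

Let $a_1,a_2,\dots$ be orthogonal with $|a_i|\le2$, and let $y_{ij}$ be finitely many fixed elements of a Hilbert space. Then
\begin{equation}\label{bessel}
\E\Big\|\sum_{i,j}\ve_j^{a_i}\otimes y_{ij}\Big\|^2\le C\sum_{i,j}\|y_{ij}\|^2 .
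\end{equation}
For real scalars $y_{ij}$, put $c_j=\sum_iy_{ij}a_i$. The left side is then $\sum_{j,j'}\tr C_{j-j'}[c_j,c_{j'}]\le C\sum_j|c_j|^2$. Summing over real coordinates gives the general case.

Next, let $B$ be a bounded bilinear map into a Hilbert space, and let $X,X'$ be independent copies of a centered Gaussian vector. Then
\begin{equation}\label{dec}
\|B(X,X)-\E B(X,X)\|_{L^m}\le2\|B(X,X')\|_{L^m},\qquad m\ge1.
\end{equation}
Indeed, $B(X,X)-B(X',X')=B(Y,Y')+B(Y',Y)$ for the independent copies $Y,Y'=(X\pm X')/\sqrt2$, and Jensen's inequality applies.

\paragraph{Step 2: Independent copies of the blocks.}
For $t\ge1$, let $j_t$ be the last time used by $\hat F^{t-1}$. Decompose the curves used by $\hat F^t$ into their conditional mean given $\mathcal F_{j_t}$ and a remainder. By Gaussianity, the remainder is independent of $\mathcal F_{j_t}$. Replace the conditional mean by an independent copy of itself, and call the result copy $t$. Block $0$ is its own copy.

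Each copy has the law of the original block. Copy $t$ is independent of $\mathcal F_{j_t}$ and the earlier copies jointly. By (A2), it changes each $\ve_j^a$ by at most $C\rho^\ell|a|$ in $L^2$. Let $Z^t_\theta$ be the statistic \eqref{lag} computed from copy $t$, minus its mean. Using \eqref{cov} for the omitted lags, we get
\begin{equation}\label{couple}
\hat F^t_\theta=F_\theta+Z^t_\theta+\Delta^t_\theta,\qquad
\E\sup_\theta\|\Delta^t_\theta[a,b]\|_2\le C\ell\rho^\ell|a||b| .
\end{equation}

Write \eqref{lag} as $|B_t|^{-1}\sum_j\ve_j^a\otimes\zeta_j^b$, where
\[
\zeta_j^b=\sum_{j'\in B_t,\ |j-j'|\le\ell}e^{\ii(j-j')\theta}\ve_{j'}^b .
\]
There are at most $3|B_t|$ terms, and $\E\|\zeta_j^b\|^2\le C\ell|b|^2$ by \eqref{bessel}. Any fixed $W$ equals $\sum_if_ig_i^T$ with $f_i$ orthonormal and $\sum_i|g_i|^2=\|W\|^2$. Applying \eqref{dec}, and then \eqref{bessel} conditionally on the second argument, gives
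\begin{equation}\label{var}
\E\|Z^t_\theta[W]\|_2^2\le C\ell\,\|W\|^2/|B_t| .
\end{equation}

\paragraph{Step 3: A good event.}
Let $T_i$ be the span of $\{e_u:u\in S_i\}$, and let $U_i=T_i+\R e_{v_i}$. Let $\mathcal E$ be the event that, for all $i$ and all $a,b\in U_i$,
\begin{equation}\label{good}
\|Z_0^t[a,b]\|_2\le\epsilon|a||b|\quad(t\le\ell),\qquad
\sup_\theta\|\Delta^t_\theta[a,b]\|_2\le\frac{|a||b|}{JN}\quad(t\le\ell+1).
\end{equation}
We claim that $\Pr(\mathcal E^c)\le C/(JN)$.

A centered Gaussian vector with covariance operator $\mathcal C$ has $L^m$ norm at most $(\tr\mathcal C)^{1/2}+C(m\|\mathcal C\|_{\rm op})^{1/2}$. Fix unit vectors $a,b$, and take $\theta=0$ and $t\le\ell$. By \eqref{cov}, the covariance of $\zeta=(\zeta_j^b)_j$ has trace at most $Cn\ell$ and operator norm at most $C\ell^2$. Given $\zeta$, the decoupled statistic is Gaussian with second moment at most $C\|\zeta\|^2/n^2$. Thus \eqref{dec} yields
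\[
\|Z_0^t[a,b]\|_{L^m}\le C\{(m\ell/n)^{1/2}+m\ell/n\}.
\]
Take $m=5(s+1)+\ell$. The condition on $J$ makes the right side at most $\epsilon/(2e)$. The unit sphere of $U_i$ has a $1/4$-net of size at most $9^{s+1}$, and the norm of a bilinear map is at most twice its maximum on the net. By Markov's inequality, the first part of \eqref{good} fails with probability at most
\[
(\ell+1)N\,81^{s+1}e^{-m}\le(\ell+1)Ne^{-\ell}.
\]
By \eqref{couple} and expansion in orthonormal bases, the second part fails with probability at most $C\ell^2(s+1)^2JN^2\rho^\ell$. Since $s,\ell\le J$, a large $C_1$ proves the claim.

Let $\mathcal E_0$ and $\mathcal E'$ be the parts of $\mathcal E$ concerning $t=0$ and $t\le\ell$, respectively. In Steps 4--6, we condition on block $0$ and assume $\mathcal E_0$.

\paragraph{Step 4: The initial regressions.}
Since $F_0[a,b]$ commutes with $\psi\otimes\psi$, every unit $\phi\in H$ satisfies
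\begin{equation}\label{second}
|\langle\phi,F_0[a,b]\phi\rangle-b^T\Sigma a|\le C\|\phi-\psi\|^2|a||b| .
\end{equation}
The signs of the $\hat\psi_t$ do not affect the estimator, so we take $\langle\hat\psi_t,\psi\rangle\ge0$. By (A3) and Davis--Kahan, $\|\hat\psi_0-\psi\|\le C\epsilon$. Therefore
\begin{equation}\label{rel}
|b^T(\tilde\Sigma-\Sigma)a|\le C\epsilon|a||b|,\qquad a,b\in U_i .
\end{equation}
It follows that, for $x\in\R^p$ and $r\in T_i$,
\begin{equation}\label{Q}
|Q_ix|\le2\sup\{b^Tx:b\in T_i,\ |b|\le1\},\qquad |r-Q_i\Sigma r|\le C\epsilon|r| .
\end{equation}
Write $b_i=a_i+r_i^0$, with $r_i^0\in T_i$ and $a_i$ orthogonal to $T_i$. Then $Q_i\Sigma a_i=0$. As $b_i$ is $\tilde\Sigma$-orthogonal to $T_i$, \eqref{rel} gives $|r_i^0|\le C\epsilon$ and $|b_i|=1+O(\epsilon)$.

The vectors $a_1,\dots,a_N$ are mutually orthogonal. To see this, let $x\sim\mathrm N(0,\Sigma)$. Then $a_i^Tx$ is a multiple of $x_{v_i}-\E(x_{v_i}\mid x_{S_i})$. By the global Markov property \citep{lauritzen}, it is uncorrelated with every coordinate outside the component of $v_i$ in $G-S_i$. For $i'<i$, the vector $a_{i'}$ is supported outside that component. This is our only use of the graph.

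\paragraph{Step 5: An ideal recursion.}
Define the matrix $z^t$ by $b^Tz^ta=\langle\psi,Z_0^t[a,b]\psi\rangle$. Let $A_i^t$ be the restriction of $I-Q_i(\Sigma+z^t)$ to $T_i$ if its norm is at most $1/2$, and let it be zero otherwise. Put
\[
r_i^t=A_i^tr_i^{t-1}-Q_iz^ta_i,\qquad \bar W_t=N^{-1}\sum_i(a_i+r_i^t)b_i^T .
\]
On $\mathcal E'$, \eqref{Q} shows that no truncation occurs, that $A_i^t$ has norm at most $C\epsilon$, and that $|r_i^t|\le C\epsilon$. We claim that
\begin{equation}\label{ideal}
(\E\|\bar W_t\|^2)^{1/2}\le C(N^{-1/2}+2^{-t}).
\end{equation}

By orthogonality, $\|N^{-1}\sum_ia_ib_i^T\|\le CN^{-1/2}$. Unrolling the recursion gives
\[
r_i^t=A_i^t\cdots A_i^1r_i^0-\sum_{u=1}^tR_i^{u}z^ua_i,\qquad R_i^u=A_i^t\cdots A_i^{u+1}Q_i .
\]
The first term contributes at most $C2^{-t}$ to \eqref{ideal}. For the $u$th summand, condition on all copies except copy $u$. This fixes the $R_i^u$. The vector $z^ua_i$ is the centered version of $n^{-1}\sum_j\langle\psi,\ve_j^{a_i}\rangle w_j$, computed from copy $u$, where $b^Tw_j=\langle\psi,\zeta_j^b\rangle$. Summing over an orthonormal basis of $T_i$ in \eqref{Q} gives $\E|Q_iw_j|^2\le Cs\ell$. Since the $a_i$ are orthogonal, \eqref{dec} and \eqref{bessel} yield
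\[
\E\Big\|\sum_i(R_i^uz^ua_i)b_i^T\Big\|^2\le\frac C{n^2}\sum_{i,j}\E|R_i^uw_j|^2\le C4^{-(t-u)}N\frac{s\ell}n\le C4^{-(t-u)}N .
\]
Taking square roots, dividing by $N$ and summing over $u$ proves \eqref{ideal}.

\paragraph{Step 6: Comparison with the estimator.}
Work on $\mathcal E'$. Set $x_t=\max_i|a_i^t-a_i-r_i^t|$ and $y_t=\|\hat\psi_t-\psi\|$, so that $x_0=0$ and $y_0\le C\epsilon$.

If $x_t\le\epsilon$, then $|a_i^t-b_i|\le C\epsilon$. The self-adjoint part of $F_\theta[W_t]$ is $\sum_k\nu_kP_k(\theta)$, with $\nu_k=N^{-1}\sum_i\operatorname{Re}\{(a_i^t)^T\eta_k(\theta)b_i\}$. By (A3) and \eqref{cov}, we then have
\begin{equation}\label{gap}
\nu_k-\nu_{k'}\ge c\quad(k\le K,\ k'>k),\qquad \lim_{k'\to\infty}\nu_{k'}=0 .
\end{equation}

Suppose inductively that $x_{t-1}\le\epsilon$ and $y_{t-1}\le C\epsilon$. By \eqref{gap} and Davis--Kahan, $y_t\le C\|(Z_0^t+\Delta_0^t)[W_{t-1}]\|_2$. Using \eqref{good} term by term gives $y_t\le C\epsilon$, with a constant independent of $t$. It also gives
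\[
y_t\le C\|Z_0^t[\bar W_{t-1}]\|_2+C\epsilon x_{t-1}+C/(JN).
\]
Since $a_i^{t-1}-a_i\in T_i$ and $Q_i\Sigma a_i=0$, subtracting the two recursions gives
\[
a_i^t-a_i-r_i^t=A_i^t(a_i^{t-1}-a_i-r_i^{t-1})-Q_i\{\hat\Sigma^t(\hat\psi_{t-1})-\Sigma-z^t\}a_i^{t-1}.
\]
By \eqref{good}, \eqref{second} and \eqref{Q},
\[
x_t\le C\epsilon x_{t-1}+C(y_{t-1}^2+\epsilon y_{t-1})+C/(JN).
\]
For small $\epsilon$ and large $J$, this is at most $\epsilon$, which closes the induction. It also follows that
\[
x_t+y_t\le\tfrac12(x_{t-1}+y_{t-1})+C\|Z_0^t[\bar W_{t-1}]\|_2+C/(JN).
\]

The matrix $\bar W_{t-1}$ is independent of copy $t$. By \eqref{var} and \eqref{ideal}, the middle term has $L^2$ norm at most $C(N^{-1/2}+2^{-t})$. Iterating, we obtain
\[
\|x_\ell1_{\mathcal E'}\|_{L^2}\le C(N^{-1/2}+\ell2^{-\ell})\le CN^{-1/2}.
\]
As $\|W_\ell-\bar W_\ell\|\le Cx_\ell$, we conclude that
\begin{equation}\label{white}
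\E(\|W_\ell\|^21_{\mathcal E'})\le C/N .
\end{equation}

\paragraph{Step 7: The last block.}
On $\mathcal E$, \eqref{gap} and Davis--Kahan give
\[
\|\hat P_k(\theta)-P_k(\theta)\|_2\le C\|Z_\theta^{\ell+1}[W_\ell]\|_2+C/(JN),\qquad k\le K.
\]
The matrix $W_\ell1_{\mathcal E'}$ is independent of copy $\ell+1$. Hence \eqref{var} and \eqref{white} give $\E(\mathcal L1_{\mathcal E})\le C\ell/(JN)$. Finally, $\mathcal L\le2K$ always, and $\Pr(\mathcal E^c)\le C/(JN)$. \qed

\subsection{Proof of Theorem~\ref{lower}}\label{plow}

\paragraph{Step 1: A family of laws.}
Let $(\chi_k)$ be an orthonormal basis of $H$. Take independent $z_{kj}\sim\mathrm N(0,K+2-k)$ for $k\le K+1$. For real $w_1,\dots,w_r$ with $\sum_l|w_l|\le c_0\rho^r$, where $c_0$ is small, define
\begin{equation}\label{u}
u_j=\sum_{k\le K+1}z_{kj}\chi_k+\Big(\sum_{l=1}^rw_lz_{1,j-l}\Big)\chi_2 .
\end{equation}
Write $w=\sum_lw_le^{\ii l\theta}$. Up to the factor $2\pi$, the spectral density of $u$ is diagonal with entries $K+2-k$, except for its leading block
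\[
\begin{pmatrix}K+1&(K+1)\bar w\\(K+1)w&K+(K+1)|w|^2\end{pmatrix}.
\]
Its eigenvalues are within $1/8$ of $K+1,\dots,1$. Its top eigenprojection is smooth in $(\operatorname{Re}w,\operatorname{Im}w)$, with lower left entry $(K+1)w+O(|w|^2)$. For small $c_0$, Parseval's identity therefore shows that two coefficient vectors satisfy
\begin{equation}\label{sep}
\frac1{2\pi}\int\|P_1(\theta)-P_1'(\theta)\|_2^2\,\mathrm d\theta\ge\sum_l(w_l-w_l')^2 .
\end{equation}

Let $\Gamma$ be positive definite, with $\Gamma^{-1}$ vanishing on the nonedges of $G$. Multiply a column of $p$ independent copies of $u$ by $\Gamma^{1/2}$. To each series, add independent Gaussian white noise of variance $\lambda2^{-k}$ in each direction $\chi_k$ with $k>K+1$, where $0<\lambda\le\lambda_{\min}(\Gamma)/2$.

The resulting law belongs to $\mathcal P(G)$. Each $\eta_k(\theta)$ is a positive multiple of $\Gamma$ or of $I$, which gives (A1). The forecast of $\ve_g^a$ vanishes for $g>r$. For $1\le g\le r$, its second moment is at most $c_0^2\rho^{2r}\E\|\ve_0^a\|^2$, which gives (A2). The gaps in (A3) are at least $\frac34a^T\Gamma a$, while $\E\|\ve_0^a\|^2\le\frac12(K+2)^2a^T\Gamma a$.

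In each testing problem below, we use one value of $\lambda$ for all the laws involved. The added noise is then uninformative and can be ignored. With $d=(K+1)J$, the data reduce to $\Gamma^{1/2}Y$. The rows of $Y\in\R^{p\times d}$ are independent records $(u_1,\dots,u_J)$, each a nondegenerate Gaussian vector.

\paragraph{Step 2: A prior that leaves only $q$ series.}
The conditions defining $q=q_d(G)$ are semialgebraic in $(X,\Omega)$. Semialgebraic relations admit semialgebraic selections, and semialgebraic maps are analytic off a set of lower dimension \citep{bcr}. Thus we can choose $\Omega(X)$ analytically on a neighborhood of the closure of an open ball $O$. After shrinking $O$, its nullity is constant, and it equals $q$ by minimality. The orthogonal projection $\Pi(X)$ on $\ker\Omega(X)$ is then analytic, and $\Pi(X)X=X$.

Draw $X$ uniformly from $O$, independently of $Y$, and put $\Gamma_h=\{I+h^{-2}\Omega(X)\}^{-1}$. For fixed $h>0$, these matrices are admissible in Step 1 with a common $\lambda$. We have
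\[
\Gamma_h^{1/2}=\Pi+h(h^2I+\Omega+\Pi)^{-1/2}(I-\Pi).
\]
Hence, as $h\to0$, the maps $\Psi_h(X,Y)=\Gamma_h^{1/2}Y$ converge locally in $C^1$ to $\Psi_0(X,Y)=\Pi(X)Y$. Since $\Psi_0(X,X)=X$, the derivative of $\Psi_0$ is surjective at $(X,X)$. By analyticity, it is surjective almost everywhere on the connected set $O\times\R^{p\times d}$.

It follows that $\Psi_h(X,Y)\to\Psi_0(X,Y)$ in total variation. This is a known principle \citep{abp}, and we recall the argument. Near a point of surjectivity, append linear coordinates to $\Psi_0$ to obtain a diffeomorphism. With the same coordinates, the $\Psi_h$ become diffeomorphisms of a small ball that converge in $C^1$. For a continuous density supported in this ball, change of variables and Scheff\'e's lemma give convergence of the images in total variation. Such densities span a dense subspace of $L^1$, and taking images contracts total variation. The conclusion therefore holds for the density of $(X,Y)$.

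Write $\Pi(X)=BB^T$, where $B=B(X)$ has $q$ orthonormal columns. Then $B^TY$ consists of $q$ independent records and is independent of $X$. The limit $\Psi_0=B(B^TY)$ can thus be generated from $q$ independent records without knowing the $w_l$.

\paragraph{Step 3: Assouad's lemma.}
Let $r=\lceil c_1\log(Jq)\rceil$, $\tau=c_2(Jq)^{-1/2}$, and $w_l=\tau\sigma_l$ with $\sigma\in\{-1,1\}^r$. For small $c_1$ and $c_2$, we have $r\tau\le c_0\rho^r$.

Suppose $\sigma$ and $\sigma'$ differ only in coordinate $l$. Given all the $z_{1j}$, the two records differ by the mean shifts $\pm2\tau z_{1,j-l}$ in independent coordinates of variance $K$. The Kullback--Leibler divergence for $q$ records is therefore at most $4Jq\tau^2$. By Pinsker's inequality, their total variation distance is at most $1/4$ for small $c_2$. By Step 2, we can fix $h$ so that all neighboring mixtures are within distance $1/2$.

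Given an estimator, let $\hat\sigma$ index the candidate for $P_1$ nearest to $\hat P_1$. By \eqref{sep}, $\mathcal L\ge\tau^2\#\{l:\hat\sigma_l\ne\sigma_l\}$. Assouad's lemma \citep{tsybakov} now gives $R(G,J)\ge r\tau^2/4$. \qed

\paragraph{Remark on the averaged eigengap.}
Suppose that $G$ is connected and that (A3) is replaced by $\tr\{\eta_k(\theta)-\eta_{k'}(\theta)\}\ge\delta\sum_v\E\|\ve_{v0}\|^2$. Place the series \eqref{u} at the root of a spanning tree. Let each other series be its parent plus $h$ times an independent standard white noise in the span of $\chi_1,\dots,\chi_{K+1}$. Add the remaining directions as in Step 1.

For $k\le K+1$, the matrix $\eta_k(\theta)$ is the covariance of a Gaussian walk on the tree, so (A1) holds. Condition (A2) holds as before, and so does the averaged gap when $h$ and $\lambda$ are small. The increments are independent of the root, and their law is free of the $w_l$. Step 3 with $q=1$ thus gives the lower bound $c\log J/J$.

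\subsection{Proofs of Theorems~\ref{main} and~\ref{examples}}\label{pmain}

\paragraph{Theorem~\ref{main}.}
Theorem~\ref{graph} gives $q_{(K+1)J}(G)\le CJ^7L^2N_{CJ^6L^2}(G)$. The lower bound then follows from Theorem~\ref{lower}. The upper bound follows from Theorem~\ref{upper} with $s=cJ/L^2$, because $\log(JN)\le L$.

If (a) holds, the lower bound gives (b) with $s_p=CJ_p^6\log^2(J_pp)$. If (b) holds, take $J_p=\lceil C'(s_p+\log p)\log^2p\rceil$ with $C'$ large. Then $L\le2\log p$ for large $p$, and the upper bound gives (a). Both choices preserve polylogarithmic bounds. \qed

\paragraph{Theorem~\ref{examples}.}
The function $x^{-1}\log x$ decreases for $x\ge3$. We may therefore replace $q$ in Theorem~\ref{lower} by any upper bound. In particular, $R(G,J)\ge cL/(Jp)$ for every graph. Put $d=(K+1)J$.

(a) At least half of the vertices have degree at most $2D$. Greedy selection gives $N_{2D}(G)\ge p/(4D+2)$, and Theorem~\ref{upper} applies.

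(b) Let $S_v$ be the set of earlier neighbors of $v$. Suppose that $G-S_v$ has a path from $v$ to an earlier vertex, and take a shortest one. It has interior vertices, and all of them are later than $v$. The latest has two earlier neighbors on the path. These are adjacent, which shortens the path, a contradiction. Thus $S_v$ separates $v$ from all other earlier vertices, and $N_s(G)\ge n_s$.

Next, let $X$ be such that any $d$ of its rows are independent. For each $v$ with $|S_v|>d$, there is a vector $c_v$ supported on the clique $S_v\cup\{v\}$, with $v$th entry one and $c_v^TX=0$. These vectors are linearly independent by triangularity. Hence $\Omega=\sum_vc_vc_v^T$ shows that $q_d(G)\le n_d$. Now apply Theorems~\ref{upper} and~\ref{lower}.

(c) Tile the lattice by $b\times b$ cells, truncated at the boundary, and keep the cells whose two indices are odd. They contain at least $p/4$ vertices, and no edge joins two of them. List their vertices. Pair each vertex with the earlier vertices of its cell together with all outside neighbors of that cell. This is a separating sequence of width $9b^2$, which proves the first claim.

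If $b^2\ge CJ$, then $\lfloor b/4\rfloor^2\ge d$. Tile the lattice by a grid of rectangles with sides between $\lfloor b/4\rfloor$ and $b/2$. List the vertices rectangle by rectangle along a snake path. Any $d+1$ consecutive vertices lie in two adjoining rectangles, and so form a clique. Thus $G$ contains a spanning band graph of bandwidth $d$. The construction in (b), with the $d$ preceding vertices in place of $S_v$, gives $q_d(G)\le d$. \qed

\subsection{Proof of Theorem~\ref{unknown}}\label{punk}

\paragraph{Part (a).}
We match moments of Gaussian mixtures, a standard device \citep{wu}, and then realize the mixtures on graphs of bounded degree. Fix an integer $m\ge2$, and put $\gamma=p^{-1/m}$ and $d=(K+1)J$. Any polynomial in $d$ and $\log p$, with degree and coefficients depending on $m$, is at most $p^{o(1)}$.

In \eqref{u}, take $r=1$ and test $w_1=0$ against $w_1=\gamma^3$. After a fixed rescaling of coordinates, a record has law $\mathrm N(0,I_d)$ under the null. Under the alternative, it has law $\mathrm N(0,I_d+\gamma^2\Xi)$ with $\|\Xi\|_{\rm op}\le C\gamma$.

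\emph{An ideal experiment.}
Let $\mathsf h(x)$ be the vector of the $D_m=\binom{d+m}m$ orthonormal Hermite polynomials on $\R^d$ of degree at most $m$. Put $\nu=\lceil D_m^2\log p\rceil$ and $\nu_0=\nu\lceil\log^2p\rceil$. Within the hyperplane $\sum_i\pi_i=1$ of $\R^\nu$, draw $\pi$ uniformly from the ball with center $(1/\nu,\dots,1/\nu)$ and radius $1/(2\nu)$. Given $\pi$, draw independent labels $i(v)\sim\pi$ for $v>\nu_0$. With independent records $Y_1,\dots,Y_p$, we observe
\begin{equation}\label{idealexp}
Y_v\quad(v\le\nu_0),\qquad Y_v+\gamma Y_{i(v)}\quad(v>\nu_0).
\end{equation}
We show that the two laws of \eqref{idealexp} are at total variation distance $o(1)$. For the first $\nu_0$ records, the Kullback--Leibler divergence is at most $C\nu_0d\gamma^6=o(1)$. It thus suffices to compare the conditional laws of the others.

Let $A$ be the matrix with columns $\mathsf h(Y_1),\dots,\mathsf h(Y_\nu)$. Under the null, $\E\|AA^T/\nu-I\|_2^2\le C_mD_m^2/\nu\to0$. We may therefore assume that $\|AA^T/\nu-I\|_{\rm op}\le1/2$. This also gives $\max_{i\le\nu}\|Y_i\|\le p^{o(1)}$.

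On polynomials of degree at most $m$, consider the operator
\[
\mathcal T=\exp\Big(-\tfrac12\sum_{a,b}\Xi_{ab}\partial_a\partial_b\Big).
\]
We have $\mathcal T\mathsf h=T\mathsf h$ for a matrix $T$ with $\|T-I\|_{\rm op}\le\gamma p^{o(1)}$. Define
\[
\pi'=\pi+A^T(AA^T)^{-1}(T-I)A\pi .
\]
Then $A\pi'=TA\pi$. In other words,
\begin{equation}\label{match}
\sum_i\pi_i'f(Y_i)=\sum_i\pi_i(\mathcal Tf)(Y_i)\qquad\text{whenever }\deg f\le m .
\end{equation}
In particular, $\sum_i\pi_i'=1$. The linear map $\pi\mapsto\pi'$ is within $\gamma p^{o(1)}$ of the identity. Hence $\pi'$ has positive entries, and it is uniform on a set lying between the concentric balls of radii $(1\pm\gamma p^{o(1)})/(2\nu)$. Since the dimension is $p^{o(1)}$, the laws of $\pi$ and $\pi'$ differ by $o(1)$ in total variation. We may thus use $\pi'$ under the alternative.

Given $\pi$ and the first $\nu_0$ records, the other observations are independent. Their densities under the two hypotheses are $f_0(\gamma)$ and $f_1(\gamma)$, where
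\[
f_0(t)=\sum_i\pi_i\,\mathrm N(tY_i,I),\qquad f_1(t)=\sum_i\pi_i'\,\mathrm N(tY_i,I+t^2\Xi).
\]
As power series in $t$, $\mathcal Te^{\ii t\xi^Tx}=e^{t^2\xi^T\Xi\xi/2}e^{\ii t\xi^Tx}$. By \eqref{match}, the Fourier transforms of $f_0(t)$ and $f_1(t)$ therefore agree to order $m$ at $t=0$, and so do the densities. For $0\le t\le\gamma$, the $(m+1)$th derivative of each Gaussian density has $L^1$ norm bounded by a polynomial in $d$ and $\|Y_i\|$. Taylor's formula gives
\[
\|f_0(\gamma)-f_1(\gamma)\|_{L^1}\le\gamma^{m+1}p^{o(1)}=o(1/p).
\]
The product laws are thus at distance $o(1)$, as required.

\emph{Realization with bounded degree.}
For $v>\nu_0$, let $c(v)$ count the earlier vertices with label $i(v)$, and put $\sigma(v)=i(v)+\nu\lfloor c(v)/2\rfloor$. Since $\pi_i\le3/(2\nu)$, Chernoff's bound shows that $c(v)\le1.8v/\nu$ for all $v>\nu_0$, with probability $1-o(1)$. Condition the prior on this event. Then $\sigma(v)\le\nu+0.9v<v$. Define
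\[
x_v=\begin{cases}
Y_v,&v\le\nu,\\
x_{v-\nu}+hY_v,&\nu<v\le\nu_0,\\
x_{v-\nu}+h(Y_v+\gamma x_{\sigma(v)}),&v>\nu_0 .
\end{cases}
\]
For fixed labels, $x$ has the law of $\Gamma^{1/2}Y$. An off-diagonal entry of $\Gamma^{-1}$ can be nonzero only if its two indices occur in a common equation. Each index occurs in at most four equations, each time with at most two others. After adding the remaining directions as in Part~\ref{plow}, we thus obtain a law in $\mathcal P_8$.

Observing $x$ is equivalent to observing $x_1,\dots,x_\nu$ and $(x_v-x_{v-\nu})/h$ for $v>\nu$. As $h\to0$, we have $x_{\sigma(v)}\to Y_{i(v)}$. For each of the finitely many labelings, this Gaussian vector therefore converges to the nondegenerate Gaussian vector \eqref{idealexp}, and hence converges in total variation. For large $p$ and small $h$, the two mixtures are within distance $1/2$.

By \eqref{sep} and Le Cam's two-point argument, the minimax risk is at least $c\gamma^6=cp^{-6/m}$. Since $m$ is arbitrary, (a) follows.

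\paragraph{Part (b).}
Take $\ell=\lceil C_1L\rceil$ and $s=D$, and compute $\hat\psi_0$ from the first series. Require \eqref{good} on every coordinate subspace of dimension at most $D+1$. There are at most $p^{D+1}$ of these, so a larger $C_1$ gives $\Pr(\mathcal E^c)\le C/(Jp)$.

For each $v$, choose $S_v\subset V\setminus\{v\}$ with $|S_v|\le D$ to minimize the $\tilde\Sigma$-residual variance of coordinate $v$ given $S_v$. This is best-subset neighborhood selection; compare \citet{misra}. By \eqref{rel}, all these residual variances have relative error at most $C\epsilon$.

Let $G_1$ be the graph of $\Sigma^{-1}$. The true residual variance is smallest when the conditioning set contains the $G_1$-neighbors of $v$. If a neighbor is omitted, it is larger by a factor of at least $(1-\omega^2)^{-1}$, even when all other coordinates are included. For small $\epsilon$, each $S_v$ therefore contains the $G_1$-neighbors of $v$ on $\mathcal E_0$.

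The graph joining each $v$ to $S_v$ has at most $Dp$ edges. By Tur\'an's theorem, it has an independent set of size at least $p/(2D+1)$. The corresponding pairs $(v,S_v)$ form a separating sequence for $G_1$, determined by block $0$. Steps 4--6 of Part~\ref{pup} were conditional on block $0$ and used only $G_1$. That proof therefore applies and gives the risk bound $CL/(Jp)$. \qed

\begin{thebibliography}{99}

\bibitem[Alexandrova et~al.(1999)]{abp}
Alexandrova, D.~E., Bogachev, V.~I. and Pilipenko, A.~Yu. (1999). On the convergence of induced measures in variation. \emph{Sb. Math.} 190, 1229--1245.

\bibitem[Allen and Tibshirani(2012)]{allen}
Allen, G.~I. and Tibshirani, R. (2012). Inference with transposable data: modelling the effects of row and column correlations. \emph{J. R. Stat. Soc. B} 74, 721--743.

\bibitem[Belhakem(2026)]{belhakem}
Belhakem, R. (2026). Pooled functional principal components under noisy and random sampling. arXiv:2612.19308.

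\bibitem[Bernstein et~al.(2024)]{bernstein}
Bernstein, D.~I., Dewar, S., Gortler, S.~J., Nixon, A., Sitharam, M. and Theran, L. (2024). Maximum likelihood thresholds via graph rigidity. \emph{Ann. Appl. Probab.} 34. arXiv:2108.02185.

\bibitem[Besag(1974)]{besag}
Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. \emph{J. R. Stat. Soc. B} 36, 192--236.

\bibitem[Bochnak et~al.(1998)]{bcr}
Bochnak, J., Coste, M. and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.

\bibitem[Carmesin(2020)]{carmesin}
Carmesin, J. (2020). Large highly connected subgraphs in graphs with linear average degree. arXiv:2003.00942.

\bibitem[Connelly et~al.(2020)]{cgt}
Connelly, R., Gortler, S.~J. and Theran, L. (2020). Generically globally rigid graphs have generic universally rigid frameworks. \emph{Combinatorica} 40, 1--37. Numbering as in arXiv:1604.07475.

\bibitem[Dahlhaus(2000)]{dahlhaus}
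Dahlhaus, R. (2000). Graphical interaction models for multivariate time series. \emph{Metrika} 51, 157--172.

\bibitem[Franks et~al.(2021)]{franks}
Franks, C., Oliveira, R., Ramachandran, A. and Walter, M. (2021). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583.

\bibitem[Gross and Sullivant(2018)]{gross}
Gross, E. and Sullivant, S. (2018). The maximum likelihood threshold of a graph. \emph{Bernoulli} 24, 386--407.

\bibitem[Guo et~al.(2026)]{guo}
Guo, Z., Tan, J. and Huang, H. (2026). A frequency-domain approach for integrating multiple functional time series. arXiv:2603.22719.

\bibitem[H\"ormann et~al.(2015)]{hormann}
H\"ormann, S., Kidzi\'nski, \L. and Hallin, M. (2015). Dynamic functional principal components. \emph{J. R. Stat. Soc. B} 77, 319--348.

\bibitem[Lauritzen(1996)]{lauritzen}
Lauritzen, S.~L. (1996). \emph{Graphical Models}. Oxford University Press.

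\bibitem[Mader(1972)]{mader}
Mader, W. (1972). Existenz $n$-fach zusammenh\"angender Teilgraphen in Graphen gen\"ugend gro{\ss}er Kantendichte. \emph{Abh. Math. Sem. Univ. Hamburg} 37, 86--97.

\bibitem[Misra et~al.(2020)]{misra}
Misra, S., Vuffray, M. and Lokhov, A.~Y. (2020). Information theoretic optimal learning of Gaussian graphical models. \emph{Proceedings of the 33rd Conference on Learning Theory}.

\bibitem[Tan et~al.(2024)]{tan}
Tan, J., Liang, D., Guan, Y. and Huang, H. (2024). Graphical principal component analysis of multivariate functional time series. \emph{J. Amer. Statist. Assoc.} 119. arXiv:2401.06990.

\bibitem[Tsybakov(2009)]{tsybakov}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Vill\'anyi(2025)]{villanyi}
Vill\'anyi, S. (2025). Every $d(d+1)$-connected graph is globally rigid in $\R^d$. \emph{J. Combin. Theory Ser. B} 173. Numbering as in arXiv:2312.02028.

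\bibitem[Wu and Yang(2020)]{wu}
Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 1981--2007.

\bibitem[Zapata et~al.(2022)]{zapata}
Zapata, J., Oh, S.-Y. and Petersen, A. (2022). Partial separability and functional graphical models for multivariate Gaussian processes. \emph{Biometrika} 109, 665--681.

\end{thebibliography}
\end{document}
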